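\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lit}{Lit}
\DeclareMathOperator{\VE}{VE}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title{Bounded-Width Variable Elimination and the Cost of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable elimination is central to SAT preprocessing, but it can destroy the symmetries of a formula. Anders (SAT 2022) proposed to avoid this by eliminating only unions of orbits. His rule comes with no guarantee on how much it simplifies.

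We give such a guarantee for elimination of bounded width, where width is measured in the primal graph. Suppose that some elimination sequence of width at most $k$, where $k\ge2$, leaves $r$ variables uneliminated. We show that a symmetry-preserving elimination of width at most $3k$, followed by subsumption, leaves at most $(k+1)^4r$ variables, and that its output has no new clause of more than $k$ literals. With width $6k$ the bound drops to $8k^2r$, and with width $3k^2$ it drops to $15kr$. The last bound is optimal up to a constant factor among symmetry-preserving transformations that use resolution of bounded width. Our transformations run in polynomial time for every fixed $k$ and never compute a symmetry.
\end{abstract}

\section{Introduction}
Preprocessing and symmetry breaking both make SAT instances easier to solve, but they interfere with each other. A preprocessor chooses between variables that play identical roles, and afterwards these variables are no longer interchangeable. Anders~\cite{Anders} observed that this can make symmetry breaking ineffective even on pigeonhole formulas.

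To study the effect, he introduced \emph{symmetry-preserving} transformations. He showed that exhaustive unit propagation, pure literal elimination, subsumption and blocked clause elimination have this property. Bounded variable elimination~\cite{DP,EB} does not. His remedy, \emph{symmetric variable elimination}, eliminates only unions of orbits. Since the orbits are not known before symmetry detection, they are over-approximated by color refinement. Later work on symmetry in SAT has improved the detection and breaking of symmetry (e.g., \cite{sassy,satsuma,orbitopal}). To our knowledge, nothing has been proved about how much simplification is lost by preserving it.

With color refinement, the loss is unbounded (Section~\ref{sec:lower}). Even when the orbits are known, it is not clear that a good union of orbits exists. An unrestricted elimination may keep a few variables from every orbit. If we round this choice up to whole orbits, nothing is eliminated. If we round it down, we have to solve the formula. Can symmetry nevertheless be preserved at a bounded cost?

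\xparagraph{Contribution.}
We answer this question for elimination of bounded width. The \emph{width} of an elimination sequence is its usual induced width~\cite{RD}: the largest number of neighbors that a variable has in the filled-in primal graph when it is eliminated. Let $r_k(F)$ be the least number of variables of $F$ left uneliminated by a sequence of width at most $k$. The sequence may ignore the symmetries of $F$.

\begin{theorem}\label{thm:main}
For all integers $W\ge k\ge2$ there is a symmetry-preserving transformation $\Pi_{k,W}$, computable in time $N^{O(W)}$ on formulas of length $N$, with the following properties for every CNF formula $F$.
\begin{enumerate}
\item $\Pi_{k,W}(F)$ arises from $F$ by an elimination sequence of width at most $3W$, followed by exhaustive subsumption. Every clause of $\Pi_{k,W}(F)\setminus F$ has at most $W$ literals.
\item At most $c\cdot r_k(F)$ variables are left uneliminated, where $c$ is given by any applicable row of Table~\ref{tab:results}.
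\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}\hline
formulas & length bound for new clauses & factor $c$\\\hline
all & $W\ge k$ & $(k+1)^4$\\
all & $W\ge 2k$ & $8k^2$\\
all & $W\ge k^2$ & $15k$\\
each variable in at most $\Delta$ clauses & $W\ge 2k$ & $4(\Delta+1)k$\\\hline
\end{tabular}
\caption{The guarantees of Theorem~\ref{thm:main} against the best elimination sequence of width at most $k$.}\label{tab:results}
\end{table}

The factors depend neither on the size of the formula nor on its symmetry group. A factor linear in $k$ is necessary, whatever bounded width we allow and however much time we spend.

\begin{theorem}\label{thm:lower}
Let $k\ge5$ and $w\ge4$. Let $\Pi$ be a symmetry-preserving transformation such that $\Pi(F)$ is always equisatisfiable with $F$, and each of its clauses has a resolution derivation from $F$ whose resolvents have at most $w$ literals. Then there are arbitrarily large $4$-CNF formulas $F$, with each variable in $16$ clauses, such that
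\[|\Var(\Pi(F))|=|\Var(F)|\ge\tfrac12\left\lfloor\tfrac{k-1}{4}\right\rfloor r_k(F).\]
\end{theorem}

Hence the third row of Table~\ref{tab:results} is optimal up to a constant factor, and so is the fourth for every fixed $\Delta\ge16$.

We also correct a detail of~\cite{Anders}. Eliminating a union of orbits can destroy symmetry if the subsumed clauses are not removed afterwards (Section~\ref{sec:prelim}).

\xparagraph{Approach.}
The proof is about graphs. The variables that remain form the core of a protrusion decomposition in the sense of Bodlaender et al.~\cite{meta}, and we need a core that is both small and isomorphism-invariant.

The closest general result we know is due to Klyachko and Luneva~\cite{KL}, from whom we borrow the phrase ``cost of symmetry''. They show that a hitting set for an invariant family of sets of size at most $d$ can be made invariant at the cost of a factor $d$. Their proof averages over the group and keeps the points of large weight. This does not suffice for us, since the average of many separators can be spread thinly along a long path. The same phenomenon appears in the theorem of DeVos and Mohar~\cite{DM}: in a vertex-transitive graph of large diameter, a small separator cuts off few vertices unless the graph is ring-like. Isomorphism-invariant tree decompositions have also been studied extensively (e.g., \cite{CDHH,LPPS}), but these results do not compare the size of a core with the optimum.

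We first solve a convex relaxation that assigns lengths to variables. We then replace each ball of the resulting metric by its closure under an integer-valued rank function. As a ball grows, its closure changes only $O(k)$ times. Nearby balls therefore have the \emph{same} closure at most radii, and we cut the graph where the closure changes. The rank function comes from the theory of branch-width and tangles~\cite{RS,OS}, and the relaxation is in the spirit of spreading metrics~\cite{ENRS}. The new ingredients are the relaxation in terms of this rank and the rounding by closures.

\section{Symmetry and Variable Elimination}\label{sec:prelim}
We fix notation for formulas and then pass to their primal graphs.

\xparagraph{SAT.}
A clause is a set of literals without a complementary pair, and a formula is a finite set of clauses. We write $\Var(F)$ for the variables of $F$. We write $\Lit(X)$ for the literals over a set $X$ of variables, and $\Lit(F)=\Lit(\Var(F))$. Exhaustive subsumption keeps exactly the inclusion-minimal clauses.

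\xparagraph{Symmetry.}
A \emph{renaming} is a bijection of literals that commutes with negation. The renamings $\varphi$ of $\Lit(F)$ with $\varphi(F)=F$ form the group $\Aut(F)$ of syntactic symmetries. A \emph{transformation} maps each formula $F$ to a formula $\Pi(F)$ with $\Var(\Pi(F))\subseteq\Var(F)$.

\begin{definition}[Symmetry-preserving~\cite{Anders}]
A transformation $\Pi$ is \emph{symmetry-preserving} if, for every $F$, each $\varphi\in\Aut(F)$ maps $\Lit(\Pi(F))$ onto itself and restricts to a symmetry of $\Pi(F)$.
\end{definition}

Equivalently, $\varphi(\Pi(F))=\Pi(F)$ for all $\varphi\in\Aut(F)$. This holds whenever $\Pi$ commutes with renamings. Similarly, we call a construction on graphs \emph{canonical} if it commutes with isomorphisms.

\xparagraph{Variable Elimination.}
The formula $\VE_x(F)$ is obtained by replacing the clauses that contain $x$ or $\n x$ with their non-tautological resolvents on $x$. It is equisatisfiable with $F$~\cite{DP}.

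The treatment of symmetric variable elimination in~\cite[Section 3.2]{Anders} assumes that the result of eliminating several variables does not depend on their order. This is not quite true. Consider
\[(x\vee y\vee a)\wedge(\n x\vee y\vee b)\wedge(\n y\vee c)\wedge(\n y\vee d).\]
Eliminating $x$ and then $y$ gives $(a\vee b\vee c)\wedge(a\vee b\vee d)$. The opposite order also produces $(a\vee b\vee c\vee d)$. In two disjoint copies of this formula, the four copies of $x$ and $y$ are the only variables that occur in both signs, so they form a union of orbits. If we use different orders in the two copies, we lose the symmetry that exchanges them.

Subsumption repairs this. The next lemma is known (see~\cite{Kullmann}), and we include a short proof.

\begin{lemma}\label{lem:order}
Eliminating a set $X$ of variables and then applying exhaustive subsumption gives a formula $\VE^*(F,X)$ that does not depend on the order. The map $(F,X)\mapsto\VE^*(F,X)$ commutes with renamings.
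\end{lemma}
\begin{proof}
For a clause $D$ with no variable in $X$, let
\[F_D=\{C\cap\Lit(X)\mid C\in F,\ C\setminus\Lit(X)\subseteq D\}.\]
Let $x\in X$. The literals outside $\Lit(X)$ of a resolvent on $x$ lie in $D$ exactly if this holds for both parents. In that case, the resolvent is tautological exactly if its part in $\Lit(X)$ is. Thus $(\VE_x(F))_D=\VE_x(F_D)$.

After eliminating $X$ in any order, the formula therefore contains a subclause of $D$ if and only if $F_D$ is unsatisfiable. Its minimal clauses are the minimal $D$ with this property, which proves both claims.
\end{proof}

\xparagraph{Width.}
The \emph{primal graph} $G=(V,E)$ of $F$ has vertex set $\Var(F)$. Two variables are adjacent if they occur in a common clause. To eliminate a vertex, we turn its neighborhood into a clique and delete the vertex. Induction gives the familiar \emph{path criterion}: after a set $X$ has been eliminated, two remaining vertices are adjacent if and only if $G$ has a path between them with all inner vertices in $X$.

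An \emph{elimination sequence} is a sequence of distinct vertices. It has \emph{width} at most $k$ if each of its vertices has at most $k$ neighbors when it is eliminated. The number $r_k(F)=r_k(G)$ is the least number of vertices outside such a sequence. If we eliminate the same sequence from $F$, the primal graph of the current formula is always a subgraph of the current graph. In particular, all resolvents have at most $k$ literals.

\xparagraph{Boundaries and Bridges.}
The \emph{boundary} $\partial A$ of $A\subseteq E$ is the set of vertices incident both with an edge of $A$ and with an edge outside $A$. The other vertices incident with $A$ form its \emph{interior} $\inn A$. The \emph{order} of $A$ is $\lambda(A)=|\partial A|$. The function $\lambda$ is submodular and invariant under complementation, so
\begin{align}
\lambda(A\cap B)+\lambda(A\cup B)&\le\lambda(A)+\lambda(B),\label{eq:sub}\\
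\lambda(A\setminus B)+\lambda(B\setminus A)&\le\lambda(A)+\lambda(B).\label{eq:posi}
\end{align}
For $C\subseteq V$, let $E(C)$ be the set of edges with an end in $C$, and let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$.

For $U\subseteq V$, the \emph{$U$-bridges} are the classes of the equivalence relation on $E$ generated by sharing an end outside $U$. A $U$-bridge is either a single edge with both ends in $U$, or the set $E(C)$ for a component $C$ of $G-U$. We have $\partial A\subseteq U$ if and only if $A$ is a union of $U$-bridges.

\section{Canonical Elimination in Graphs}\label{sec:graphs}
By Lemma~\ref{lem:order}, it suffices to choose the \emph{set} of eliminated vertices canonically. Throughout this section, $G=(V,E)$ is a graph with $n$ vertices.

\subsection{Rank and Closure}\label{sec:rank}
We begin with the sets of edges whose interior is cheap to eliminate. This subsection adapts standard arguments on branch-width, in particular the rank function of a tangle~\cite{RS} and the loose tangles of Oum and Seymour~\cite{OS}. Let $L\ge2$ be an integer.

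\begin{definition}[Branched sets]
A set $A\subseteq E$ is \emph{$L$-branched} if $|A|\le1$, or if $\lambda(A)\le L$ and $A$ is the disjoint union of two nonempty $L$-branched sets.
\end{definition}

Unfolding the definition gives a rooted binary tree of subsets of $A$, all of order at most $L$. Branched sets correspond to elimination sequences as follows.

\begin{lemma}\label{lem:width}
\begin{enumerate}
\item Suppose that a sequence of width at most $k$ eliminates $X$, and let $C$ be a component of $G[X]$. Then $E(C)$ has order at most $k$ and is $L$-branched for every $L\ge k+1$.
\item If $A$ is contained in an $L$-branched set, then $\inn A$ can be eliminated with width at most $\lambda(A)+3L/2-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on $|C|$. Let $v$ be the last vertex of $C$ in the sequence. By the path criterion, its neighbors at that time are the vertices of $N(C)$. Hence $\lambda(E(C))\le|N(C)|\le k$.

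The components $C_1,\dots,C_t$ of $G[C\setminus\{v\}]$ are components of the graph induced by the vertices that precede $v$. By induction, each $E(C_i)$ is $L$-branched. These sets and the single edges from $v$ to $N(C)$ partition $E(C)$. Every union of these parts has its boundary in $N(C)\cup\{v\}$, so we can join the parts one at a time.

(2) Take the tree of an $L$-branched superset of $A$. Assign each $v\in\inn A$ to the lowest node that contains all edges at $v$. Eliminate the vertices node by node, treating children before their parent.

Suppose that $v$ is assigned to $D$. If $D$ has children $D_1,D_2$, put $Q=\partial D_1\cup\partial D_2$. Each vertex of $Q$ lies in at least two of $\partial D_1,\partial D_2,\partial D$, so $|Q|\le3L/2$. If $D$ is a single edge, let $Q$ consist of its ends, and the same bound holds. In both cases $v\in Q$.

When $v$ is eliminated, all vertices of $\partial D$ are still present. Consider a path from $v$ through eliminated vertices to a present vertex $u$. It uses only edges of $D\cap A$. If $u\notin Q$, then $u$ is interior to a child of $D$. Since $u$ is still present, $u\notin\inn A$, and so $u\in\partial A$. Thus all neighbors of $v$ lie in $(Q\setminus\{v\})\cup\partial A$.
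\end{proof}

The next lemma combines two branched sets without increasing $L$.

\begin{lemma}\label{lem:union}
Let $A$ and $B$ be $L$-branched, and let $X\subseteq A\cup B$ satisfy $\lambda(X)\le L$. Then there is an $L$-branched set $Y$ with $X\subseteq Y\subseteq A\cup B$ and $\lambda(Y)\le\lambda(X)$.
\end{lemma}
\begin{proof}
We use the following observation. If $A'$ is $L$-branched and a set $R$ satisfies $\lambda(D\cap R)\le\lambda(D)$ for all $D\subseteq A'$, then $A'\cap R$ is $L$-branched. To see this, intersect every node of the tree of $A'$ with $R$.

Choose $P$ of minimum order with $A\setminus B\subseteq P\subseteq A$. For $D\subseteq A$ we have $\lambda(D\cup P)\ge\lambda(P)$, so \eqref{eq:sub} gives $\lambda(D\cap P)\le\lambda(D)$. For $D\subseteq B$ we have $\lambda(P\setminus D)\ge\lambda(P)$, so \eqref{eq:posi} gives $\lambda(D\setminus P)\le\lambda(D)$. Hence $P$ and $B\setminus P$ are $L$-branched. They are disjoint, and their union is $A\cup B$.

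Now choose $Y$ of minimum order with $X\subseteq Y\subseteq A\cup B$. As before, $\lambda(D\cap Y)\le\lambda(D)$ for all $D\subseteq A\cup B$. So $P\cap Y$ and $(B\setminus P)\cap Y$ are $L$-branched. Their disjoint union $Y$ has order at most $\lambda(X)\le L$ and is therefore $L$-branched.
\end{proof}

\begin{definition}[Rank]
The \emph{rank} of $X\subseteq E$ is
\[\rk_L(X)=\min\bigl(\{L\}\cup\{\lambda(A)\mid X\subseteq A,\ A\text{ is $L$-branched}\}\bigr).\]
A \emph{witness} for $X$ is an $L$-branched superset of $X$ of order $\rk_L(X)$.
\end{definition}

We omit the index $L$ when it is clear. Lemma~\ref{lem:union} implies that
\begin{equation}\label{eq:rank}
\rk(X)\le\lambda(X)\quad\text{whenever $X$ is contained in the union of two $L$-branched sets.}
\end{equation}

\begin{lemma}\label{lem:closure}
The function $\rk$ is monotone and submodular, and $\rk(\emptyset)=0$. Every $X$ with $\rk(X)<L$ has a unique largest witness, its \emph{closure} $\cl(X)$. If $X\subseteq X'$ and $\rk(X)=\rk(X')<L$, then $\cl(X)=\cl(X')$.
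\end{lemma}
\begin{proof}
Monotonicity and $\rk(\emptyset)=0$ are clear. If $X$ or $X'$ has rank $L$, the submodular inequality for $X,X'$ follows from monotonicity. Otherwise they have witnesses $A,B$, and \eqref{eq:rank} and \eqref{eq:sub} give
\[\rk(X\cap X')+\rk(X\cup X')\le\lambda(A\cap B)+\lambda(A\cup B)\le\rk(X)+\rk(X').\]

Let $A,B$ be two witnesses for the same set $X$. By \eqref{eq:rank} we have $\lambda(A\cap B)\ge\rk(X)$, and so $\lambda(A\cup B)\le\rk(X)$ by \eqref{eq:sub}. By Lemma~\ref{lem:union}, $A\cup B$ is $L$-branched and hence a witness. Thus a largest witness exists.

In the last claim, $\cl(X')$ is a witness for $X$, so $X'\subseteq\cl(X')\subseteq\cl(X)$. Then $\cl(X)$ is a witness for $X'$, which gives the reverse inclusion.
\end{proof}

\begin{lemma}\label{lem:compute}
Ranks and closures can be computed in time $n^{O(L)}$.
\end{lemma}
\begin{proof}
For every $U\subseteq V$ with $|U|\le L$ we maintain a union $M(U)$ of $U$-bridges. Initially it is the union of the bridges that consist of one edge. As long as possible, we add to some $M(U)$ a new $U$-bridge that is contained in $M(U_1)\cup M(U_2)$ for some $U_1,U_2$. This takes time $n^{O(L)}$.

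Every union of $U$-bridges has order at most $L$. We can therefore apply Lemma~\ref{lem:union} first to each added bridge and then to the enlarged union. It follows that $M(U)$ is always contained in an $L$-branched set, and \eqref{eq:rank} gives $\rk(M(U))\le|U|$. Conversely, induction on $|A|$ shows that every $L$-branched set $A$ satisfies $A\subseteq M(\partial A)$ at the end. Hence
\[\rk(X)=\min\bigl(\{L\}\cup\{|U|\mid X\subseteq M(U)\}\bigr).\]
By Lemma~\ref{lem:closure}, $\cl(X)$ consists of the edges $f$ with $\rk(X\cup\{f\})=\rk(X)$.
\end{proof}

\subsection{Fractional Elimination}
From now on, let $L>k\ge2$ and $r=r_k(G)$. We relax the set of remaining vertices to a vector of lengths $x\in[0,1]^V$.

For edges $e,f$, let $\dist_x(e,f)$ be the minimum of $x_{v_1}+\dots+x_{v_t}$ over all sequences
\[e=e_0,v_1,e_1,\dots,v_t,e_t=f\]
in which $v_i$ is an end of both $e_{i-1}$ and $e_i$. The distance is infinite if there is no such sequence. Define
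\[B_x(e,\theta)=\{f\in E\mid\dist_x(e,f)\le\theta\},\qquad
\Phi_e(x)=\int_0^1\rk(B_x(e,\theta))\,d\theta.\]
We call $x$ \emph{feasible} if $\Phi_e(x)\le k$ for every edge $e$.

We use two classical results. The first is Edmonds' greedy theorem~\cite{Edmonds}. For a monotone submodular function $g$ on $E$ with $g(\emptyset)=0$, and for $p\in[0,1]^E$,
\begin{equation}\label{eq:greedy}
\int_0^1g(\{f\mid p_f\ge t\})\,dt=\max\Bigl\{\sum_fy_fp_f\Bigm| y\ge0,\ \sum_{f\in X}y_f\le g(X)\text{ for all }X\subseteq E\Bigr\}.
\end{equation}
The maximum is attained by the vector of increments of $g$ along an ordering of $E$ by decreasing $p_f$.

The second is the ellipsoid method~\cite{GLS}. If a polytope is defined by inequalities of polynomial encoding length and is given by a separation oracle, then linear functions can be optimized over it exactly in oracle-polynomial time.

\begin{lemma}\label{lem:lp}
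A canonical feasible vector $x$ with $\sum_vx_v\le r$ can be computed in time $n^{O(L)}$.
\end{lemma}
\begin{proof}
\emph{(Value.)} Let $S$ be the set of $r$ vertices left by an optimal sequence, and let $x$ be its indicator vector. For $0\le\theta<1$, the ball $B_x(e,\theta)$ is the $S$-bridge containing $e$. It is a single edge or a set $E(C)$ as in Lemma~\ref{lem:width}(1). In both cases its rank is at most $k$, so $x$ is feasible.

\emph{(Convexity.)} Fix $e$ and put $p_f=\max(0,1-\dist_x(e,f))$. Then $\Phi_e(x)$ is the left side of \eqref{eq:greedy} for $g=\rk$. A shortest sequence need not repeat a vertex. So $p_f$ is a maximum of finitely many affine functions of $x$ with coefficients in $\{-1,0,1\}$. The greedy vectors $y$ are nonnegative and integral, and their entries sum to at most $L$.

Hence $\Phi_e$ is a maximum of finitely many affine functions with integer coefficients of absolute value at most $L$. For a given rational $x$, a function attaining the maximum is found using shortest paths and Lemma~\ref{lem:compute}. The feasible vectors thus form a polytope $K$ over which we can optimize in time $n^{O(L)}$.

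\emph{(Canonical choice.)} We break ties by iterated linear programs, as is customary for the nucleolus of a cooperative game. Let $Q_0$ be the face of $K$ that minimizes $\sum_vx_v$. Given $Q_{j-1}$, let $V_j$ be the set of vertices $v$ for which $x_v$ is not constant on $Q_{j-1}$. If $V_j$ is empty, then $x$ is determined and we stop. Otherwise, add a variable $t_j$ with the constraints $x_v\le t_j\le1$ for $v\in V_j$, and let $Q_j$ be the face on which $t_j$ is minimal.

Some $x_v$ with $v\in V_j$ equals $t_j$ throughout $Q_j$, since otherwise averaging would allow us to lower $t_j$. So we stop after at most $n$ rounds. Each $Q_j$ is a face of the polytope defined by the inequalities of $K$ and the added constraints $x_v\le t_i\le1$. All optimal values therefore have polynomial encoding length, and each round requires $O(n)$ linear optimizations. No step involves a choice, so $x$ is canonical.
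\end{proof}

\subsection{Rounding}
We round $x$ in three steps. We first cut the graph into bridges of small rank. We then show that few of them have a large boundary. Finally, we turn overlapping sets into a partition.

\xparagraph{Cutting Where the Closure Changes.}
The following lemma is the main step of the proof.

\begin{lemma}\label{lem:round}
A canonical set $Z\subseteq V$ with
\[|Z|\le\frac{L^2}{L-k}\,r,\]
all of whose bridges have rank less than $L$, can be computed in time $n^{O(L)}$.
\end{lemma}
\begin{proof}
Take $x$ from Lemma~\ref{lem:lp}, write $B=B_x$, and let $\varepsilon=1-k/L$. For $0\le\theta<\varepsilon$, monotonicity gives
\[(1-\theta)\rk(B(e,\theta))\le\Phi_e(x)\le k.\]
So $B(e,\theta)$ has rank less than $L$, and its closure is defined. Let $Z_\theta$ be the set of vertices incident with two edges $e,f$ such that $\cl(B(e,\theta))\ne\cl(B(f,\theta))$.

For a vertex $v$, let $B(v,t)$ be the union of the balls $B(e,t)$ over the edges $e$ at $v$, and let $\rho_v(t)=\rk(B(v,t))$. The function $\rho_v$ is nondecreasing, takes values in $\{0,\dots,L\}$, and vanishes for $t<0$. Any two edges at $v$ have distance at most $x_v$. Thus every edge $e$ at $v$ satisfies
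\[B(v,\theta-x_v)\subseteq B(e,\theta)\subseteq B(v,\theta).\]
If $\rho_v(\theta-x_v)=\rho_v(\theta)$, then by Lemma~\ref{lem:closure} all these balls $B(e,\theta)$ have the closure $\cl(B(v,\theta))$, and $v\notin Z_\theta$. Since ranks are integers, we obtain
\[\int_0^\varepsilon|Z_\theta|\,d\theta
\le\sum_v\int_0^\varepsilon\bigl(\rho_v(\theta)-\rho_v(\theta-x_v)\bigr)\,d\theta
=\sum_v\int_{\varepsilon-x_v}^\varepsilon\rho_v(t)\,dt
\le L\sum_vx_v\le Lr.\]

The set $Z_\theta$ changes only when $\theta$ reaches one of the distances $\dist_x(e,f)$. We can therefore compute the least $\theta\in[0,\varepsilon)$ that minimizes $|Z_\theta|$. The set $Z=Z_\theta$ is canonical and has size at most $Lr/\varepsilon$.

All edges $e$ of a $Z$-bridge have the same set $\cl(B(e,\theta))$. This set contains each of them, so the bridge has rank less than $L$.
\end{proof}

\xparagraph{Large Bridges.}
A bridge of small rank can still have a large order. Fix $W\ge k$, and call a bridge \emph{large} if its order exceeds $W$.

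\begin{lemma}\label{lem:large}
For every $Z\subseteq V$, the number of large $Z$-bridges is at most
\[r+\frac{k|Z|}{W+1-k}.\]
If $G$ is the primal graph of a formula with each variable in at most $\Delta$ clauses, this number is also at most $\Delta|Z|/(W+1)$.
\end{lemma}
\begin{proof}
Since $W\ge2$, a large bridge has the form $E(C)$ for a component $C$ of $G-Z$ with $|N(C)|\ge W+1$. Fix a sequence of width at most $k$ that leaves $r$ vertices. At most $r$ of these components contain a remaining vertex. Let $m$ be the number of the others. We count the pairs $(C,z)$, where $C$ is one of these $m$ components and $z\in N(C)\subseteq Z$.

Let $v$ be the last vertex of $C$ in the sequence. If $z$ is present when $v$ is eliminated, then $z$ is a neighbor of $v$ at that time. This accounts for at most $k$ pairs for each $C$.

Otherwise $z$ is eliminated before $v$. At that moment, follow a path from $z$ through $C$ to $v$. The first vertex of $C$ on it that is still present is a neighbor of $z$. The components are disjoint, so this accounts for at most $k$ pairs for each $z$. Hence $(W+1)m\le km+k|Z|$, which proves the first bound.

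For the second bound, note that the variables of a clause meet at most one component of $G-Z$. So each $z\in Z$ is adjacent to at most $\Delta$ components.
\end{proof}

\xparagraph{From a Cover to a Partition.}
We will replace the large bridges by their closures, which may overlap. We remove the overlaps by uncrossing minimum cuts, an argument that goes back to Gomory and Hu~\cite{GH}. Call $A\subseteq E$ \emph{admissible} if $\lambda(A)\le W$ and $A$ is contained in a $(W+1)$-branched set.

\begin{lemma}\label{lem:partition}
Let $T\subseteq V$, and suppose that every edge lies in an admissible set with boundary in $T$. Then $E$ has a partition into admissible sets with boundary in $T$ that depends canonically on $(G,T)$. It can be computed in time $n^{O(W)}$.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the family of admissible sets with boundary in $T$. Let $\mu(e)\le W$ be the least order of a member of $\mathcal D$ containing $e$.

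Suppose that $A,B\in\mathcal D$ and that $X$ is one of $A\cap B$, $A\cup B$ and $A\setminus B$. Then $\partial X\subseteq T$. By Lemma~\ref{lem:union}, either $\lambda(X)>W$ or $X\in\mathcal D$. For every $e\in X$ we therefore have $\lambda(X)\ge\mu(e)$, and equality implies $X\in\mathcal D$. With \eqref{eq:sub}, it follows that the members of $\mathcal D$ of order $\mu(e)$ that contain $e$ are closed under intersection. Let $h(e)$ be the smallest one.

We claim that any two sets $h(e)$ and $h(f)$ are nested or disjoint. If $f\in h(e)$, then $\lambda(h(e)\cup h(f))\ge\mu(e)$ and \eqref{eq:sub} give $\lambda(h(e)\cap h(f))\le\mu(f)$. Hence $h(f)\subseteq h(e)$. The case $e\in h(f)$ is symmetric. In the remaining case,
\[\lambda(h(e)\setminus h(f))\ge\mu(e)\quad\text{and}\quad\lambda(h(f)\setminus h(e))\ge\mu(f).\]
By \eqref{eq:posi}, both are equalities. Minimality gives $h(e)=h(e)\setminus h(f)$, which proves the claim. The maximal sets among the $h(e)$ form the desired partition.

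It remains to compute $h(e)$. For $U=\partial h(e)$, the $U$-bridge containing $e$ lies in $h(e)$, belongs to $\mathcal D$, and has order at most $\mu(e)$. So it equals $h(e)$. It thus suffices to inspect the $U$-bridge containing $e$ for every $U\subseteq T$ with $|U|\le W$. By \eqref{eq:rank}, such a bridge $A$ is admissible exactly if $\rk_{W+1}(A)\le W$, which we test by Lemma~\ref{lem:compute}.
\end{proof}

\section{The Preprocessor and Its Limits}
We now assemble the transformation and then prove the lower bounds.

\subsection{Construction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=k+1$ if $W<2k$, and $L=2k$ otherwise. In both cases $k<L\le W+1$. Let $G$ be the primal graph of $F$ and $r=r_k(F)$. The transformation proceeds as follows.
\begin{enumerate}
\item Compute the set $Z$ of Lemma~\ref{lem:round}.
\item Let $T$ be the union of $Z$ and the sets $\partial\cl(A)$ over all large $Z$-bridges $A$.
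\item Compute the partition $\mathcal P$ of Lemma~\ref{lem:partition} for $T$.
\item Let $X$ consist of the isolated vertices and the interiors of the parts of $\mathcal P$. Return $\VE^*(F,X)$.
\end{enumerate}
Every $Z$-bridge has rank less than $L$. Its closure is $L$-branched and has order at most $L-1\le W$. So the bridges that are not large, together with the closures of the large ones, are admissible. They cover $E$ and have their boundaries in $T$, as Step 3 requires.

\emph{(Symmetry.)} A renaming of $F$ induces an isomorphism of primal graphs, and $X$ is canonical. By Lemma~\ref{lem:order}, the transformation commutes with renamings. It is therefore symmetry-preserving.

\emph{(Width and time.)} No boundary vertex of a part belongs to $X$. By the path criterion, the neighbors of a vertex in the interior of a part $A$ always lie in $\inn A\cup\partial A$, and they are not affected by eliminations in other parts. We eliminate the isolated vertices and then one interior after another. By Lemma~\ref{lem:width}(2), this can be done with width at most
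\[W+\tfrac32(W+1)-1\le3W.\]
A resolvent on a variable of $\inn A$ that survives to the end has all its variables in $\partial A$, so it has at most $W$ literals. A resolvent on an isolated variable is empty.

Steps 1--3 take time $N^{O(W)}$. For Step 4 we need some order of $X$ of width at most $3W$, which need not be canonical. The usual dynamic program finds one. By the path criterion, a nonempty connected set $C$ can be eliminated with width at most $3W$ exactly if $|N(C)|\le3W$ and, for some $v\in C$, every component of $G[C\setminus\{v\}]$ can be so eliminated. Each connected set $C$ is a component of $G-N(C)$, so only $N^{O(W)}$ sets are relevant. We apply this to the components of $G[X]$. Each elimination step then involves $2^{O(W)}$ clauses.

\emph{(Remaining variables.)} All uneliminated variables lie in $T$. If $m$ is the number of large $Z$-bridges, then $|T|\le|Z|+(L-1)m$. We apply Lemmas~\ref{lem:round} and~\ref{lem:large}.

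If $W<2k$, then $|Z|\le(k+1)^2r$ and $m\le r+k|Z|$. Hence
\[|T|\le\bigl((k+1)^2(k^2+1)+k\bigr)r\le(k+1)^4r.\]
If $W\ge2k$, then $|Z|\le4kr$ and
\[|T|\le\Bigl(6k-1+\frac{4k^2(2k-1)}{W+1-k}\Bigr)r.\]
The fraction is at most $8k^2-12k^2/(k+1)\le8k^2-6k$. So $|T|\le8k^2r$, which is also at most $(k+1)^4r$.

If $W\ge k^2$, then $W\ge2k$ as well. The fraction is now at most $9k$, because
\[9(k^2-k+1)-4k(2k-1)=k^2-5k+9>0.\]
This gives $|T|\le15kr$.

Finally, suppose that $W\ge2k$ and each variable occurs in at most $\Delta$ clauses. Then $(L-1)m\le\Delta|Z|$, and $|T|\le4(\Delta+1)kr$.
\end{proof}

Symmetry-preserving transformations are closed under composition. The transformation $\Pi_{k,W}$ can thus be combined with the exhaustive rules of~\cite{Anders} in any order. The guarantee then refers to the formula to which $\Pi_{k,W}$ is applied.

\subsection{Lower Bounds}\label{sec:lower}
For odd $m\ge3$, let $F_m$ be the Tseitin formula of the $m\times m$ toroidal grid. It has a variable for each of the $2m^2$ edges. For each grid vertex, eight clauses state that an odd number of the four incident edges are true. Each literal occurs in eight clauses. Since $m^2$ is odd, $F_m$ is unsatisfiable.

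Ben-Sasson and Wigderson~\cite{BW} proved the following for an unsatisfiable Tseitin formula on a connected graph. Every resolution refutation contains a clause with at least $\gamma$ literals, where $\gamma$ is the least number of edges leaving a set that contains between one third and two thirds of the vertices.

For the toroidal grid we have $\gamma\ge m/3$. Indeed, let $U$ be such a set. If one row lies inside $U$ and another outside, then every column contains an edge leaving $U$. Otherwise we may assume, by complementing $U$, that no row lies inside $U$. Then $U$ meets at least $m/3$ rows, and each of them contains an edge leaving $U$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\lfloor(k-1)/4\rfloor$, and let $m>\max(3w,s)$ be odd. Translations and the exchange of the two coordinates are symmetries of $F_m$, and together they act transitively on the variables. So $\Pi(F_m)$ contains all variables or none. In the second case it consists of the empty clause. This gives a refutation whose clauses have at most $w<m/3$ literals, which is impossible. Hence all $2m^2$ variables remain.

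To bound $r_k(F_m)$, divide both coordinates into $\lceil m/s\rceil$ intervals of length at most $s$. This divides the grid into boxes. Keep the $2m\lceil m/s\rceil\le4m^2/s$ edges that join different boxes. Scan each box row by row, and at each grid vertex eliminate the at most two edges to earlier vertices of the box.

Let $U$ be the scanned part of the current box, including the current vertex. It meets at most $s$ rows and $s$ columns, each in an interval, so at most $4s$ edges leave it. The primal graph is the line graph of the grid. By the path criterion, the neighbors of the variable being eliminated are edges leaving $U$ and at most one other edge at the current vertex. The width is thus at most $4s+1\le k$. Therefore $2m^2\ge(s/2)\,r_k(F_m)$.
\end{proof}

\xparagraph{Color Refinement.}
The same formulas show that eliminating unions of color classes, as suggested in~\cite{Anders}, gives no bounded factor. Fix $k\ge17$ and any permitted width $w\ge4$. Let $F$ be the disjoint union of $F_m$, for an odd $m>3w$, and $t$ copies of $F_3$. Each copy has $18$ variables, so $r_k(F)\le2m^2$.

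In the usual model graph of $F$, every clause is adjacent to four literals, and every literal is adjacent to its negation and to eight clauses. Color refinement therefore leaves all literals in one class. This class cannot be eliminated with width $w$, because that would refute $F_m$ with clauses of at most $w$ literals. So all $2m^2+18t$ variables remain, while the bound of Theorem~\ref{thm:main} is independent of $t$.

\section{Conclusion and Future Work}
Variable elimination of bounded width can be made symmetry-preserving without detecting symmetry first. The price is a constant factor in the width and a factor depending only on $k$ in the number of remaining variables. The optimal factor is $\Theta(k)$ if width $3k^2$ is allowed. For formulas with boundedly many occurrences of each variable, width $6k$ already gives a factor $O(k)$.

Several questions remain. For general formulas and width $O(k)$, we have only located the best factor between $\Omega(k)$ and $O(k^2)$. Our running time $N^{O(W)}$ is not practical, and an algorithm with running time $f(W)N^{O(1)}$ would be of interest. Finally, the width measured in the primal graph takes no account of tautological or subsumed resolvents. Our guarantee therefore does not cover runs that are bounded only by the number of clauses, or that interleave elimination with other rules.

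\end{document}
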